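# Unbiased Goodness of Fit for Normality Takes Exactly Six Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many points a minibatch statistic must see for its expectation to be minimized exactly on the class of all Gaussians. The answer is six, in every dimension. With five or fewer points, almost every Gaussian fails to be even a local minimizer, unless the statistic is trivial. It follows that a nontrivial unbiased test of normality exists if and only if there are at least six observations. More generally, we prove that the threshold is exactly $2k+2$ for every $k$-parameter family of Pearson type, including the exponential, gamma, beta and generalized inverse Gaussian families. Finally, we give a smooth six-point regularizer for which stochastic gradient descent over encoders drives every latent distribution of finite entropy to the Gaussian class, without collapse.

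## 1 Introduction

A generative autoencoder is trained to reconstruct its input while keeping the distribution of its codes close to a prior (Tolstikhin et al., 2018). The penalty for missing the prior is computed on minibatches, so training minimizes the expectation of a statistic of $m$ codes. This expectation need not be smallest at the prior, as is known for the empirical Wasserstein distance (Bellemare et al., 2017). For a single prior there is a simple remedy: the unbiased estimate of the squared maximum mean discrepancy (MMD) has the correct minimizer and uses two points (Gretton et al., 2012).

The Goodness-of-Fit Autoencoder (GoFAE) of Palmer et al. (2023) replaces the single prior by the class $\mathcal G$ of all Gaussians, and uses a goodness-of-fit (GoF) statistic as the penalty. Its authors find that strong regularization makes minibatches look more normal than Gaussian samples do. They therefore tune the regularization coefficient by higher criticism, which checks the minibatch p-values for uniformity. This raises a prior question. Is there a statistic whose optimum is exactly $\mathcal G$, and how many points does it need?

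In statistical terms, this asks for the smallest sample size at which normality has an unbiased test. For a simple hypothesis, the Kolmogorov–Smirnov test is biased (Massey, 1950), while the chi-square test with equiprobable cells is unbiased (Cohen & Sackrowitz, 1975). The closest work is McCormack (2025), who calls the smallest such sample size the *unbiasedness threshold*. For multinomial models, that paper identifies it with the least degree of a separating polynomial. Related degree questions on finite sample spaces arise in elicitation (Casalaina-Martin et al., 2017; Kimpara et al., 2023). Characterizations of the normal law (Zinger & Linnik, 1964; Kagan et al., 1973) supply identities from which one can build statistics, but they do not exclude better statistics. To our knowledge, the threshold was not known for any of the families treated here.

**Contributions:** The main result is an exact threshold, and its main new ingredient is the lower bound. All proofs are in the appendix.

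- We show that the Shapiro–Wilk penalty prefers non-Gaussian laws at every batch size, even with unlimited fresh data (Sec. 3).
- We prove that no nontrivial statistic of five points is minimized on $\mathcal G$, and that none of $2k+1$ points is minimized on a $k$-parameter Pearson class (Sec. 3.1). No invariance or smoothness is assumed.
- We construct statistics that attain both bounds (Sec. 3.2).
- We prove global convergence of stochastic gradient descent (SGD) for a six-point penalty (Sec. 4).

## 2 Preliminaries for Unbiased Goodness of Fit

**Background.** An encoder $F$ maps the data distribution $\mathbb P_X$ to a latent distribution $P=F_\#\mathbb P_X$ on an open set $\Omega\subseteq\mathbb R^d$. A *statistic* is a Borel function $T:\Omega^m\to\mathbb R$, signed so that small values indicate good fit. Auxiliary randomness, such as a projection direction, is averaged into $T$. The population penalty is

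$$J_T(P)=\mathbb E\,T(Y_1,\dots,Y_m),\qquad Y_i\ \text{i.i.d.}\sim P .$$

Averaging $T$ over permutations does not change $J_T$. We call $T$ *trivial* if this average is constant almost everywhere. In that case $J_T$ takes the same value at every law with a density.

A bounded statistic is *proper* for a class $\mathcal P$ if every member of $\mathcal P$ minimizes $J_T$ among all laws on $\Omega$. It is *strictly proper* if, in addition, no other law does. A law $P$ is a *local minimizer* if there is $\eta>0$ such that $J_T(P')\ge J_T(P)$ for all $P'\ll P$ with $|dP'/dP-1|\le\eta$.

**Tests and p-values.** A possibly randomized test $\phi:\Omega^m\to[0,1]$ is *unbiased* at level $\alpha$ if $J_\phi\le\alpha$ on $\mathcal P$ and $J_\phi\ge\alpha$ off $\mathcal P$. It is *strictly unbiased* if the second inequality is strict.

**Proposition 1.** *Suppose no member of $\mathcal P$ has more than one atom.*

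*(a) Every unbiased test of $\mathcal P$ is a proper statistic.*

*(b) A strictly proper statistic yields a randomized p-value $p$ that is uniform when $P\in\mathcal P$ and satisfies $\Pr(p\le\alpha)>\alpha$ for all $\alpha\in(0,1)$ when $P\notin\mathcal P$.*

For the p-values in (b), uniformity is equivalent to membership in $\mathcal P$. No latent distribution makes them stochastically too large.

**Prior classes.** The class $\mathcal G$ consists of all Gaussians on $\mathbb R^d$, including the singular ones. For this class we put $k=2$ and $s=1$, and let $\mathcal E$ be the space of real polynomials of degree at most two.

For the other classes, let $\Omega\subseteq\mathbb R$ be an open interval and let $k\ge1$. Let $s$ be a real polynomial of degree at most $k$ with no zero in $\Omega$, and put

$$\mathcal E=\{\theta\in C^1(\Omega):\ s\theta'\text{ is a polynomial of degree less than }k\}.$$

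The *Pearson class of order $k$* consists of the laws $P_\theta$ with density proportional to $e^\theta$, where $\theta\in\mathcal E$ and $e^\theta$ is integrable. These densities solve Pearson's differential equation with denominator $s$ (see Cobb et al., 1983).

In both settings, define

$$\Theta_M=\operatorname{int}\Big\{\theta\in\mathcal E:\int_\Omega(1+\|x\|)^M e^{\theta(x)}dx<\infty\Big\}.$$

We require $\Theta_0\neq\emptyset$, so that a Pearson class of order $k$ has $k$ free parameters after normalization. Every $\Theta_M$ is then nonempty (§A.3). For Gaussians, $\Theta_M$ does not depend on $M$.

## 3 The Need for Six Points: From Classical Tests to Proper Statistics

We begin with the penalties used in the GoFAE. Let $m\ge3$, and let $S$ be a continuous function on the nonconstant vectors of $\mathbb R^m$. Assume that $S$ is invariant under permutations and under $x\mapsto ax+b\mathbf 1$ with $a\ne0$. Write $S_*=S(1,0,\dots,0)$.

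**Proposition 2.** *Let $\varphi$ be bounded and Borel on the range of $S$, and continuous at $S_*$. Put*

$$T(y_1,\dots,y_m)=\mathbb E_u\,\varphi\big(S(\langle u,y_1\rangle,\dots,\langle u,y_m\rangle)\big),$$

*with $u$ uniform on the unit sphere. Let $J_{\mathcal G}$ be the common value of $J_T$ on nonsingular Gaussians. If $\varphi(S_*)>J_{\mathcal G}$, then no nonsingular Gaussian is a local minimizer of $J_T$.*

The Shapiro–Wilk statistic attains its minimum at $(1,0,\dots,0)$ (Shapiro & Wilk, 1965, Lemma 3), so the proposition applies with $\varphi(t)=-t$. Minibatches that look too normal are therefore favored by the population objective itself. Taking $\varphi$ to be a rejection indicator shows that any such test is biased when $S_*$ lies in the interior of its rejection region.

The defect can be repaired, and our main theorem gives the exact cost.

**Theorem 3.** *Let $\mathcal P$ be the Gaussian class in any dimension, with $k=2$, or a Pearson class of order $k$.*

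*(a) If $m\le 2k+1$, every proper statistic of $m$ points is trivial.*

*(b) If $m\ge 2k+2$, there is a strictly proper statistic of $m$ points.*

*Hence, at any level $\alpha\in(0,1)$, a nontrivial unbiased test of $\mathcal P$ exists if and only if $m\ge2k+2$. It can then be chosen strictly unbiased.*

| Class | $\Omega$ | $s(x)$ | $k$ | Threshold |
|---|---|---|---|---|
| Exponential | $(0,\infty)$ | $1$ | 1 | 4 |
| Pareto | $(1,\infty)$ | $x$ | 1 | 4 |
| Gaussian | $\mathbb R^d$ | $1$ | 2 | 6 |
| Gamma | $(0,\infty)$ | $x$ | 2 | 6 |
| Inverse gamma | $(0,\infty)$ | $x^2$ | 2 | 6 |
| Beta | $(0,1)$ | $x(1-x)$ | 2 | 6 |
| Beta prime | $(0,\infty)$ | $x(1+x)$ | 2 | 6 |
| Pearson IV, fixed location and scale | $\mathbb R$ | $1+x^2$ | 2 | 6 |
| Generalized inverse Gaussian | $(0,\infty)$ | $x^2$ | 3 | 8 |
| Quartic maximum entropy | $\mathbb R$ | $1$ | 4 | 10 |

Table 1: Exact thresholds given by Theorem 3.

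The lower bound also matters for large minibatches, because a U-statistic has the same expectation as its kernel. However large the batch, a penalty built by averaging over pairs, triples, quadruples or quintuples cannot single out $\mathcal G$.

### 3.1 A Lower Bound: Lines That Meet the Prior Class

The penalty $J_T$ is a form of degree $m$ in the density. The natural way to make such a form nonnegative is to square identities that hold on $\mathcal P$. However, nonnegative forms need not be sums of squares (Hilbert, 1888), so the degrees of those identities do not establish Theorem 3(a). We prove a stronger statement, which allows unbounded statistics and uses only local minimality.

**Theorem 4.** *Let $\mathcal P$ be as in Theorem 3, and let $m\le2k+1$. Suppose $T$ is nontrivial and $|T|\le C\prod_i(1+\|y_i\|)^\rho$ for some $C,\rho\ge0$. Then there is $M\ge\rho$ such that, for almost every $\theta\in\Theta_M$, the law $P_\theta$ is not a local minimizer of $J_T$.*

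*In particular, for the Gaussian class and $m\le5$, almost every $\mathcal N(\mu,\Sigma)$ is neither a local minimizer nor a local maximizer.*

The number six comes from the expansion

$$1+\varepsilon x=\exp(\varepsilon x-\varepsilon^2x^2/2)+O(\varepsilon^3).$$

If $f$ is a Gaussian density, the line of signed densities $(1+\varepsilon x)f$ stays within $O(\varepsilon^3)$ of the cone over $\mathcal G$. A form that vanishes to second order on that cone is $O(\varepsilon^6)$ on the line. If its degree is at most five, it vanishes on the whole line. For the beta class, the line $(u+vx)f$ instead meets the cone at the three points $f$, $xf$ and $(1-x)f$, and the count is again six.

Counting zeros on multisecant lines is a standard device in algebraic geometry. The further step here is to show that the new zeros are again double zeros, although they may be signed functions. The argument then repeats until the form vanishes identically.

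### 3.2 An Upper Bound: Comparing Two Halves of a Minibatch

Let $\omega=e^{2\pi i/3}$. From six points of $\mathbb R^d$, form two vectors in $\mathbb C^d$:

$$w=\frac{y_1+\omega y_2+\omega^2y_3}{\sqrt3},\qquad w'=\frac{y_4+\omega y_5+\omega^2y_6}{\sqrt3}.$$

A law is Gaussian exactly when multiplication by $i$ preserves the distribution of $w$. We measure the failure of this symmetry by an MMD. Put $\kappa_0(z)=-\log(1+\|z\|^2)$ and $\kappa_j(z)=(1+\|z\|^2)^{-j}$ for $j=1,2$. Define

$$T_j=\kappa_j(w-w')-\kappa_j(w-iw'),\qquad J_j=J_{T_j}.$$

**Proposition 5.** *For $j=1,2$ and every law $P$ on $\mathbb R^d$, we have $J_j(P)\ge0$, with equality if and only if $P\in\mathcal G$. The same holds for $j=0$ when $P$ has a finite second moment. There is also a strictly proper six-point statistic invariant under translations, orthogonal maps and rescaling.*

For Pearson classes, determinants eliminate the unknown parameters from the differential equation.

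**Proposition 6.** *Every Pearson class of order $k$ has a strictly proper statistic of $2k+2$ points.*

## 4 SGD for Optimizing a Six-Point Regularizer

A penalty with the correct minimizers may still trap gradient descent. Palmer et al. (2023) give conditions under which the gradient tends to zero along Riemannian SGD. For $T_0$, with the encoder unrestricted, we can identify the limit points.

To prevent the encoder from lowering the penalty by shrinking all codes, we work on the sphere

$$\mathcal M=\{F\in L^2(\mathbb P_X;\mathbb R^d):\ \mathbb E\|F(X)\|^2=d\}.$$

Let $\bar T$ be the symmetrization of $T_0$. At step $t$, draw five fresh data points $X_2,\dots,X_6$ and put

$$v_t(y)=\nabla_1\bar T\big(y,F_t(X_2),\dots,F_t(X_6)\big).$$

Then $6\,v_t\circ F_t$ is an unbiased estimate of the $L^2$ gradient of $F\mapsto J_0(F_\#\mathbb P_X)$. The projected SGD update is

$$\tilde F_t=F_t-\gamma_t\,v_t\circ F_t,\qquad F_{t+1}=\sqrt d\,\tilde F_t/\|\tilde F_t\|_{L^2}.$$

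Write $P_t=(F_t)_\#\mathbb P_X$ and $K_t=\mathrm{KL}(P_t\,\|\,\mathcal N(0,I_d))$.

**Theorem 7.** *Let $F_0\in\mathcal M$ satisfy $K_0<\infty$, and let $\gamma_t\in(0,1/8]$ be deterministic. Each $F_t$ is $F_0$ followed by a diffeomorphism of $\mathbb R^d$, and for every $n$,*

$$\sum_{t<n}\gamma_t\,\mathbb E J_1(P_t)\le \frac{3K_0}{d}+54\sum_{t<n}\gamma_t^2 .$$

*If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then almost surely every weak limit point of $(P_t)$ is a nonsingular Gaussian, and the Wasserstein distance $d_{W_r}(P_t,\mathcal G)$ tends to zero for every $1\le r<2$.*

Since the updates are invertible, they discard no information needed for reconstruction. With $n\ge64$ steps of size $n^{-1/2}$, the average expected discrepancy is at most $(3K_0/d+54)/\sqrt n$.

The proof uses entropy as an auxiliary Lyapunov function. Cozzi & Santambrogio (2024) use this idea for the sliced-Wasserstein flow to an isotropic Gaussian, and Lin & Rigollet (2026) use it for interaction energies. Here the target is the whole Gaussian class, and each step uses a bounded number of samples.

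## 5 Conclusion

Six points are necessary and sufficient for a minibatch penalty to single out the Gaussian class, and for normality to have a nontrivial unbiased test. For Pearson classes the threshold is $2k+2$. The six-point penalty $T_0$ can also be optimized globally.

Theorem 7 concerns the regularizer alone and an unrestricted encoder. It does not cover joint training of a fixed network with a reconstruction loss. We also leave open the thresholds for families outside the Pearson setting, such as the von Mises family, and for fully affine invariant statistics in $\mathbb R^d$.

## A Proofs

### A.1 Proof of Proposition 1.

(a) Let $P\in\mathcal P$, and let $U$ be uniform on two points. For $0<\varepsilon<1$, the law $(1-\varepsilon)P+\varepsilon U$ lies outside $\mathcal P$, so the power there is at least $\alpha$. Letting $\varepsilon\to0$ gives $J_\phi(P)\ge\alpha$. Thus $J_\phi=\alpha$ on $\mathcal P$, and $J_\phi\ge\alpha$ everywhere.

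(b) Shift and rescale $T$ so that $\min J_T=0$ and $|T|\le1$. Given the minibatch, draw $p$ from the density $1+T(1-2p)$ on $(0,1)$. Then

$$\Pr(p\le\alpha)=\alpha+\alpha(1-\alpha)J_T(P).\qquad\blacksquare$$

### A.2 Proof of Proposition 2.

Let $P$ be a nonsingular Gaussian, and put $\psi(y)=\mathbb E\,T(y,Y_2,\dots,Y_m)$. As $\|y\|\to\infty$, we have $|\langle u,y\rangle|\to\infty$ in probability. The projected sample, divided by $\langle u,y\rangle$, therefore tends in probability to $(1,0,\dots,0)$. Bounded convergence gives $\psi(y)\to\varphi(S_*)$.

Hence $\psi>J_{\mathcal G}$ on $A=\{\|y\|>R\}$ for some $R$. Let $P^\varepsilon$ be the law proportional to $(1-\varepsilon\mathbf 1_A)P$. Then

$$\frac{d}{d\varepsilon}J_T(P^\varepsilon)\Big|_{\varepsilon=0}=-m\int_A(\psi-J_{\mathcal G})\,dP<0 .\qquad\blacksquare$$

### A.3 Proof of Theorem 4.

**Facts about $\mathcal E$.** Put $n_\infty=k+1-\deg s\ge1$. Let $n_c$ be the multiplicity of a complex root $c$ of $s$; there are no roots in the Gaussian case. Then

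$$n_\infty+\sum_c n_c=k+1. \tag{S1}$$

We use three facts.

1. If $\ell$ is a real linear form and $0\le j<n_\infty$, then $\ell^j\in\mathcal E$.
2. For each root $c$, the space $\mathcal E+i\mathcal E$ contains a continuous branch of $\log(x-c)$ and the functions $(x-c)^{-j}$ for $1\le j<n_c$.
3. Some $\tau\in\mathcal E$ satisfies $\tau(x)\ge\log(1+\|x\|)$ on $\Omega$.

Fact 1 is immediate for Gaussians. For Pearson classes, facts 1 and 2 follow by differentiating and multiplying by $s$.

For fact 3, take $\tau=1+\|x\|^2$ in the Gaussian case. For a Pearson class, a constant works if $\Omega$ is bounded, and $C+\log|x-c|$ works if a root $c$ lies outside $\bar\Omega$. Two cases remain.

- If $\Omega=\mathbb R$ and $s$ is constant, then $\Theta_0\neq\emptyset$ forces $k\ge2$. Take $\tau=1+x^2$.
- Otherwise, after a translation and possibly a reflection, $\Omega=(0,\infty)$ and $s$ is a multiple of $x^n$. This change alters $\log(1+|x|)$ by a bounded amount. If $n<k$, take $\tau=x$. If $n=k$, then $k\ge2$, because no power of $x$ is integrable on $(0,\infty)$. Take $\tau=\log x+1/x$.

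Each $\Theta_M$ is open and convex. It is nonempty because it contains $\Theta_0-M\tau$.

**The form attached to $T$.** We may assume that $T$ is symmetric. Let $\mathcal L$ be the complex space $L^1(\Omega,(1+\|x\|)^\rho dx)$. Define

$$B(f_1,\dots,f_m)=\int_{\Omega^m}T(x_1,\dots,x_m)\prod_i f_i(x_i)\,dx,\qquad Q(f)=B(f,\dots,f).$$

The form $B$ is symmetric and bounded on $\mathcal L$. Call $f$ a *double zero* if $B(f,\dots,f,h)=0$ for all $h\in\mathcal L$. By the binomial expansion, a double zero satisfies

$$|Q(f+h)|\le C\|h\|_{\mathcal L}^2, \tag{S2}$$

where $C$ is uniform for $f$ and $h$ in bounded sets.

Put $\tilde\Theta_M=\Theta_M+i\mathcal E$. If $q$ is a polynomial of degree at most $n$, then $\theta\mapsto qe^\theta$ is holomorphic from $\tilde\Theta_{\rho+n}$ to $\mathcal L$, and its Taylor coefficients can be computed pointwise in $x$. Indeed, for a basis $(t_j)$ of $\mathcal E$,

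$$e^{\operatorname{Re}\theta+\delta\sum_j|t_j|}\le\sum_{\text{signs}}e^{\operatorname{Re}\theta+\delta\sum_j\pm t_j}.$$

For small $\delta$, the right side is integrable against $(1+\|x\|)^{\rho+n}$. So the exponential series converges absolutely in $\mathcal L$.

Suppose the theorem is false. Then, for every $M\ge\rho$, the set

$$G_M=\{\theta\in\Theta_M:\ P_\theta\text{ is a local minimizer}\}$$

is not a null set. A nonzero real-analytic function on a connected open set has a null zero set. Therefore a real-analytic function on $\Theta_M$, or a holomorphic function on $\tilde\Theta_M$, is identically zero if it vanishes on $G_{M'}$ for some $M'\ge M$. We call this the *identity principle*.

**Step 1: normalization.** Let $\theta\in G_\rho$. Perturbing $P_\theta$ to $(1\pm\varepsilon h)P_\theta$, with $h$ bounded and of mean zero, shows that $\mathbb E_\theta[T\mid Y_1]$ is constant. The derivative of $\theta\mapsto J_T(P_\theta)$ in a direction $t\in\mathcal E$ is $m\operatorname{Cov}_\theta(T,t(Y_1))$, so it vanishes on $G_\rho$. By the identity principle, $J_T(P_\theta)$ is constant on $\Theta_\rho$. Subtract this constant from $T$.

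Now $Q(e^\theta)=0$ on $\tilde\Theta_\rho$. By homogeneity of $Q$, each $\theta\in G_\rho$ has an $\eta\in(0,1)$ such that

$$Q(f)\ge0\quad\text{for all real }f\text{ with }|f-e^\theta|\le\eta e^\theta. \tag{S3}$$

Let $\mathcal C_n$ be the set of polynomials $\prod_{j=1}^n(1+\langle a_j,x\rangle)$ with $a_j\in\mathbb R^d$. We prove by induction that

$$Q(qe^\theta)=0\quad\text{for all }q\in\mathcal C_n\text{ and }\theta\in\tilde\Theta_{\rho+n}. \tag{$Z_n$}$$

We have just proved $(Z_0)$.

**Step 2: under $(Z_n)$, all these functions $qe^\theta$ are double zeros.** Fix $q\in\mathcal C_n$, an integer $L>mn$, a parameter $\theta\in G_{\rho+2L}$, and a real $h\in C_c(\Omega)$. Put

$$f_\varepsilon(x)=q(\varepsilon x)e^{\theta(x)}.$$

Since $q(\varepsilon\,\cdot)\in\mathcal C_n$, we have $Q(f_\varepsilon)=0$.

Choose $\delta>0$ such that $|q(x)-1|\le\eta/2$ for $\|x\|\le\delta$. Let $\hat f_\varepsilon$ equal $f_\varepsilon$ where $\|\varepsilon x\|\le\delta$, and equal $e^\theta$ elsewhere. On the latter region, $|q(\varepsilon x)-1|\le C\|\varepsilon x\|^{2L}$, because $2L\ge n$. Since $\theta\in\Theta_{\rho+2L}$,

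$$\|\hat f_\varepsilon-f_\varepsilon\|_{\mathcal L}=O(\varepsilon^{2L}).$$

The ratio $h/e^\theta$ is bounded. So for small $\varepsilon>0$, (S3) applies to both functions $\hat f_\varepsilon\pm\varepsilon^Lh$. This gives

$$0\le Q(\hat f_\varepsilon\pm\varepsilon^Lh)=\pm m\varepsilon^L B(f_\varepsilon,\dots,f_\varepsilon,h)+O(\varepsilon^{2L}).$$

Hence $B(f_\varepsilon,\dots,f_\varepsilon,h)=O(\varepsilon^L)$. This expression is a polynomial in $\varepsilon$ of degree at most $(m-1)n<L$, so it vanishes identically. Setting $\varepsilon=1$ gives

$$B(qe^\theta,\dots,qe^\theta,h)=0.$$

The identity principle extends this to every $\theta\in\tilde\Theta_{\rho+n}$. Linearity and density extend it to every $h\in\mathcal L$.

**Step 3: $(Z_n)$ implies $(Z_{n+1})$.** Fix $q\in\mathcal C_n$ and $\theta\in\Theta_{\rho+n+1}$. In the Gaussian case, let $\ell$ be any real linear form. In the Pearson case, let $\ell(x)=x$. Consider

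$$R(u,v)=Q\big((u+v\ell)\,qe^\theta\big),$$

a homogeneous polynomial of degree $m$ on $\mathbb C^2$. We count its zeros on the projective line.

First put

$$\theta_\varepsilon=\theta-\sum_{1\le j<n_\infty}\frac{(-\varepsilon\ell)^j}{j}.$$

By fact 1, $\theta_\varepsilon\in\tilde\Theta_{\rho+n}$ for small complex $\varepsilon$. By Step 2, $qe^{\theta_\varepsilon}$ is a double zero. The Taylor series of the logarithm gives

$$(1+\varepsilon\ell)qe^\theta-qe^{\theta_\varepsilon}=O(\varepsilon^{n_\infty})$$

at each $x$. The same estimate holds in $\mathcal L$, because both terms are holomorphic in $\mathcal L$ with Taylor coefficients computed pointwise. By (S2),

$$R(1,\varepsilon)=O(\varepsilon^{2n_\infty}).$$

Next, for a root $c$ of $s$, put

$$\theta_\varepsilon=\theta+\log(x-c)-\sum_{1\le j<n_c}\frac1j\Big(\frac{-\varepsilon}{x-c}\Big)^j .$$

This lies in $\mathcal E+i\mathcal E$ by fact 2. At $\varepsilon=0$, its real part is $\theta+\log|x-c|$, which belongs to $\Theta_{\rho+n}$ because $|x-c|\le C(1+|x|)$. So $qe^{\theta_\varepsilon}$ is again a double zero for small $\varepsilon$. As before,

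$$(x-c+\varepsilon)qe^\theta-qe^{\theta_\varepsilon}=O(\varepsilon^{n_c})\quad\text{in }\mathcal L,$$

and therefore $R(\varepsilon-c,1)=O(\varepsilon^{2n_c})$.

By (S1), $R$ has at least $2k+2$ zeros, counted with multiplicity. Since $m\le2k+1$, it is identically zero. In particular, $R(1,v)=0$ for all $v$. This proves $(Z_{n+1})$ for real $\theta$, and the identity principle gives it for complex $\theta$.

**Step 4: $T$ vanishes.** Fix $\theta\in\Theta_\rho$, and consider the finite signed measure $\nu=T\prod_i e^{\theta(x_i)}dx$ on $\Omega^m$. For $a\in\mathbb R^d$, put

$$g_a(x_1,\dots,x_m)=\prod_{i=1}^m(1+\langle a,x_i\rangle)\,e^{-\tau(x_i)} .$$

These functions are symmetric and continuous, and they are bounded by fact 3. Since $\theta-n\tau\in\Theta_{\rho+n}$, statement $(Z_n)$ gives

$$\int g_{a_1}\cdots g_{a_n}\,d\nu=0\qquad\text{for all }n\ge0\text{ and all }a_1,\dots,a_n. \tag{S4}$$

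Let $\Gamma=(g_a)_{a\in\{0,\dots,m\}^d}$. The ratios $g_a/g_0$ on this grid determine the polynomial $a\mapsto\prod_i(1+\langle a,x_i\rangle)$. By unique factorization, this polynomial determines the multiset $\{x_1,\dots,x_m\}$. Thus $\Gamma$ induces a continuous injection on the $\sigma$-compact space of multisets. Consequently, every symmetric Borel set is the preimage under $\Gamma$ of a Borel set.

The measure $\Gamma_\#\nu$ has bounded support, and all its moments vanish by (S4). It is therefore zero. Hence $\nu$ vanishes on the symmetric sets $\{T>0\}$ and $\{T<0\}$, so $T=0$ almost everywhere. This contradicts nontriviality.

For Gaussians, $\Theta_M=\Theta_0$. Applying the result to $T$ and to $-T$ gives the last assertion. $\blacksquare$

### A.4 Proof of Proposition 5.

Let $W,W'$ be the independent copies of $w$ formed from six i.i.d. draws from $P$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$. We first show that

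$$W\overset{d}{=}iW\iff P\in\mathcal G. \tag{S5}$$

If $P=\mathcal N(\mu,\Sigma)$, then $\operatorname{Re}W$ and $\operatorname{Im}W$ are independent with law $\mathcal N(0,\Sigma/2)$. Hence $W\overset d=iW$.

For the converse, we use the classical differencing method for linear forms (Kagan et al., 1973). The symmetry passes to every real projection of $P$, so we may assume $d=1$. Let $\psi$ be the characteristic function of $P$, and let $\Lambda=\log\psi$ near zero, with $\Lambda(0)=0$. For small $\xi\in\mathbb R^2$,

$$\sum_{j=0}^2\Lambda(\langle\xi,\omega^j\rangle)=\sum_{j=0}^2\Lambda(\langle\xi,i\omega^j\rangle).$$

The six linear forms are pairwise nonproportional. Differentiate, in the sense of distributions, along the kernels of five of them. This leaves $\Lambda^{(5)}=0$ near zero, so $\psi$ agrees near zero with the exponential of a polynomial.

We now use two results from Lukacs (1970, Ch. 7). A characteristic function that agrees near zero with an entire function agrees with it on $\mathbb R$. By Marcinkiewicz's theorem, the exponential of a polynomial can be a characteristic function only if the degree is at most two. Hence $P$ is Gaussian, which proves (S5).

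For $\sigma>0$, let $e_\sigma(z)=e^{-\sigma\|z\|^2}$ and $\xi\sim\mathcal N(0,2\sigma I_{2d})$. Write $\Psi$ for characteristic functions. Rotation invariance of $\xi$ gives

$$\mathbb E\big[e_\sigma(W-W')-e_\sigma(W-iW')\big]=\tfrac12\,\mathbb E\,|\Psi_W(\xi)-\Psi_{iW}(\xi)|^2 .$$

By (S5), this is zero exactly when $P\in\mathcal G$. The claims about $J_j$ follow from Fubini's theorem and the representations

$$\kappa_j=\int_0^\infty e_\sigma\,\sigma^{j-1}e^{-\sigma}d\sigma\quad(j=1,2),\qquad \kappa_0=\int_0^\infty(e_\sigma-1)\,\sigma^{-1}e^{-\sigma}d\sigma .$$

For the invariant statistic, put $\Phi(w)=(w/\|w\|,\log\|w\|)$ for $w\ne0$. Let $K(w,w')=\exp(-\|\Phi(w)-\Phi(w')\|^2)$ for nonzero arguments. Set $K(0,0)=1$, and set $K=0$ when exactly one argument is zero. The kernel $K$ is unchanged when both arguments are multiplied by $i$.

The same Fourier computation applies to the laws of $\Phi(W)$ and $\Phi(iW)$ on $\{W\ne0\}$, and the contributions from zero cancel. Since $\Phi$ is injective, $K(w,w')-K(w,iw')$ is strictly proper. It has the stated invariances by construction. $\blacksquare$

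### A.5 Proof of Proposition 6.

For $\chi\in C_c^\infty(\Omega)$, put

$$V_\chi(x)=\big(\chi(x),\,x\chi(x),\dots,x^{k-1}\chi(x),\,(s\chi)'(x)\big)\in\mathbb R^{k+1}.$$

Choose a countable set $\mathcal D\subset C_c^\infty(\Omega)$ such that every test function is a $C^1$ limit of members of $\mathcal D$ supported in a common compact set. Enumerate the tuples $(\chi_0,\dots,\chi_k)\in\mathcal D^{k+1}$. For the $n$th tuple, let

$$D_n(x_0,\dots,x_k)=c_n\det\big[V_{\chi_0}(x_0),\dots,V_{\chi_k}(x_k)\big],$$

with $c_n>0$ chosen so that $|D_n|\le2^{-n}$. For $x,x'\in\Omega^{k+1}$, define the bounded statistic

$$T(x,x')=\mathbf 1\{x_0=x_1\}+\sum_nD_n(x)D_n(x').$$

Then

$$J_T(P)=\Pr(Y_0=Y_1)+\sum_n(\mathbb E D_n)^2\ge0.$$

The columns of each determinant are independent, so

$$\mathbb ED_n=c_n\det[\mathbb EV_{\chi_0},\dots,\mathbb EV_{\chi_k}].$$

Thus $J_T(P)=0$ exactly when $P$ has no atoms and all the vectors $\mathbb EV_\chi$ lie in a common hyperplane through the origin.

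The second condition says that there is a nonzero pair $(r,c)$, with $r$ a polynomial of degree less than $k$ and $c\in\mathbb R$, such that $\int[r\chi+c(s\chi)']\,dP=0$ for all $\chi$. Equivalently,

$$c\,sP'=rP$$

in the sense of distributions. Every member of the Pearson class satisfies this with $c=1$ and has no atoms.

Conversely, suppose $P$ has no atoms and satisfies the equation. If $c=0$, then $P$ is carried by the finitely many zeros of $r$, which is impossible. So we can choose $\theta\in\mathcal E$ with $\theta'=r/(cs)$. Then $(e^{-\theta}P)'=0$ on the interval $\Omega$, and $P$ has density proportional to $e^\theta$. $\blacksquare$

### A.6 Proof of Theorem 3.

If $T$ is proper, every $P_\theta$ is a local minimizer. Each $\Theta_M$ is nonempty and open, so Theorem 4 with $\rho=0$ gives (a). For (b), apply the statistic of Proposition 5 or Proposition 6 to the first $2k+2$ points. The assertions about tests follow from Proposition 1. A strictly unbiased test is nontrivial because there are laws with densities both inside and outside $\mathcal P$. $\blacksquare$

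### A.7 Proof of Theorem 7.

**Derivatives of the statistic.** Let $g(z)=\log(1+\|z\|^2)$ on $\mathbb R^{2d}$, so that $T_0=g(w-iw')-g(w-w')$. Direct computation gives

$$\|\nabla g\|\le1,\qquad \|\nabla^2g\|_{\mathrm{op}}\le2,\qquad \langle z,\nabla g\rangle=2-2\kappa_1,\qquad \Delta g=(4d-4)\kappa_1+4\kappa_2 .$$

Both $w-w'$ and $w-iw'$ have the form $\sum_jc_jy_j$, with $\sum_j|c_j|^2=2$ and $\sum_jc_j^2=0$. The vectors $\operatorname{Re}c$ and $\operatorname{Im}c$ are therefore orthonormal. So each of these maps $\mathbb R^{6d}\to\mathbb R^{2d}$ has orthonormal rows. It follows that $\|\nabla T_0\|\le2$, that $\|\nabla^2T_0\|_{\mathrm{op}}\le4$, and that

$$\sum_j\langle y_j,\nabla_jT_0\rangle=2T_1,\qquad \Delta T_0=-(4d-4)T_1-4T_2 .$$

In particular, $\|v_t\|\le2$, and $\nabla v_t$ is symmetric with operator norm at most $4$. Let $\mathbb E_t$ denote expectation given the draws before step $t$. By symmetry of $\bar T$,

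$$\mathbb E_t\!\int\langle y,v_t\rangle\,dP_t=\tfrac13J_1(P_t),\qquad \mathbb E_t\!\int\operatorname{div}v_t\,dP_t=-\tfrac23\big[(d-1)J_1(P_t)+J_2(P_t)\big]. \tag{S6}$$

**The entropy inequality.** Let $H$ denote differential entropy. Since $P_t$ has second moment $d$,

$$K_t=H(\mathcal N(0,I_d))-H(P_t).$$

The map $\gamma_tv_t$ is $\frac12$-Lipschitz, so $y\mapsto y-\gamma_tv_t(y)$ is a diffeomorphism. Because $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$, this map changes the entropy by

$$\int\log\det(I-\gamma_t\nabla v_t)\,dP_t\ \ge\ -\gamma_t\int\operatorname{div}v_t\,dP_t-16d\gamma_t^2 .$$

The rescaling is well defined, since $\|\tilde F_t-F_t\|_{L^2}\le\frac14$. It changes the entropy by

$$-\frac d2\log\frac{\|\tilde F_t\|_{L^2}^2}{d}\ \ge\ \frac{d-\|\tilde F_t\|_{L^2}^2}{2}\ \ge\ \gamma_t\int\langle y,v_t\rangle\,dP_t-2\gamma_t^2 .$$

Add the two estimates. Using (S6), $J_1,J_2\ge0$ and $2d-1\ge d$, we obtain

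$$\mathbb E_tK_{t+1}\le K_t-\frac d3\,\gamma_tJ_1(P_t)+18d\,\gamma_t^2 . \tag{S7}$$

Taking expectations, summing, and using $K_n\ge0$ gives the stated bound.

**Convergence.** We use the theorem of Robbins & Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathbb E_tK_{t+1}\le K_t-b_t+c_t$ with $\sum c_t<\infty$, then almost surely $K_t$ has a finite limit and $\sum b_t<\infty$. Put $a_t=J_1(P_t)$. By (S7), almost surely

$$\sup_tK_t<\infty\qquad\text{and}\qquad\sum_t\gamma_ta_t<\infty.$$

Since $\sum\gamma_t=\infty$, this gives $\liminf a_t=0$.

The encoder $F_{t+1}$ is the point of $\mathcal M$ nearest to $\tilde F_t$, so $\|F_{t+1}-F_t\|_{L^2}\le4\gamma_t$. Since $T_1$ is Lipschitz, $|a_{t+1}-a_t|\le C\gamma_t$. Suppose $\limsup a_t>2\varepsilon>0$. Then $a_t$ descends from above $2\varepsilon$ to below $\varepsilon$ infinitely often. Each descent contributes at least $\varepsilon^2/C$ to $\sum\gamma_ta_t$, a contradiction. Hence $J_1(P_t)\to0$.

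The laws $P_t$ have bounded second moments, so they are relatively compact in $d_{W_r}$ for $1\le r<2$. Since $T_1$ is bounded and continuous, every weak limit point $P_\infty$ satisfies $J_1(P_\infty)=0$. By Proposition 5, it is Gaussian. Lower semicontinuity gives

$$\mathrm{KL}(P_\infty\,\|\,\mathcal N(0,I_d))\le\sup_tK_t<\infty,$$

so $P_\infty$ is nonsingular. Relative compactness now gives $d_{W_r}(P_t,\mathcal G)\to0$. $\blacksquare$
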